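# Sharp Growth Laws for Optimizer Calls in Event-Triggered Safety Filters That Reuse Their Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered safety filter ordinarily discards an optimizer output once it has been replaced. This paper determines how many optimizer calls remain necessary when the outputs are stored and reused. The setting is the dual leaky integrate-and-fire (LIF) filter for a disturbed linear system with $m$ inputs, one control barrier function (CBF), compact safe and input sets, and a positive feasibility margin. A reuse rule that gives up an amount $\gamma$ of the constraint tightening preserves safety under computation delay and meets a fixed performance tolerance. By time $t\ge1$, it makes $O(\gamma^{-1}t^{1-2^{1-m}})$ calls, and it never makes more than $O(\gamma^{-(m+1)/2})$. These are the first and last of $m$ explicit regimes. For an exact optimizer with a Lipschitz solution map, the time exponent is $1-1/m$. When $\gamma$ is small and comparable to the tightening, one plant for each $m$ attains both laws up to constants in every regime, the first with an inexact optimizer. The lower bounds cover every deterministic controller that maintains the CBF inequality using convex combinations of earlier outputs.

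## I. Introduction

Safety filters based on control barrier functions (CBFs) correct a nominal input by solving a constrained optimization problem online [2]. Event-triggered implementations solve this problem only when a state-dependent condition requires it [3], [4].

Ogri, Owolabi, Fina, Petersen, and Kamalapurkar [1] recently gave such an implementation that tolerates computation delay. It tightens the CBF constraint by a margin $\delta$, permits the optimizer to stop at a feasible suboptimal point, and schedules requests with two leaky integrate-and-fire (LIF) states. Every request calls the optimizer, and the resulting bound on the number of calls is linear in time. However, an input computed earlier may satisfy the current constraint, and checking this takes one inner product. How fast must the number of calls grow if the filter remembers what it has computed?

Avoiding repeated optimization is an established idea. Explicit filters store regional formulas [5], finite-step methods exploit actuator bounds [6], and partial enumeration stores active sets [7]. Lazy conditional gradient methods try earlier oracle outputs before requesting a new one [8], and CacheMPC certifies retrieved control sequences [9]. Pan et al. [10] prove matching memory bounds for parametric convex optimization with an offline memory and a fixed online iteration budget. Here, the memory is filled online along a trajectory of bounded speed. To our knowledge, its worst-case growth in time has not been determined.

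This paper determines that growth for a single barrier and a fixed performance tolerance. Suppose a stored input is accepted when it meets the tightened constraint to within $\gamma\le1$. Theorem 1 bounds the number of calls up to time $t\ge1$ by a constant multiple of $\gamma^{-1}\Theta_m(t,\gamma)$, where $m$ is the number of inputs and

$$
\Theta_m(t,\gamma):=\min_{0\le j\le m-1}\;t^{\,1-2^{-j}}\,\gamma^{-(m-1-j)/2^{j+1}}. \tag{1}
$$

If the optimizer output is Lipschitz in the state, $\Theta_m$ can be replaced by

$$
\Theta_m^{\mathrm{Lip}}(t,\gamma):=\min\{t^{\,1-1/m},\ \gamma^{-(m-1)/2}\}. \tag{2}
$$

Theorem 2 shows that both laws are sharp when $\gamma$ is small and comparable to $\delta$. No deterministic trigger or interpolation of stored solutions can improve them while maintaining the CBF inequality. Consequently, for $m\ge3$, early termination of the optimizer can increase the growth exponent, however small the fixed solver tolerance is.

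The time-independent term in (1) follows from a classical cap-volume argument, in the tradition of Dudley [11] and Bronshtein and Ivanov [12]. The sequences it counts are convexly separated in the sense of [13]. The time-dependent terms and their sharpness are the main contribution. The proof of (1) restricts a growing convex set to the walls of a cubical grid, a device reminiscent of the Federer–Fleming deformation [14].

## II. Problem Formulation

We use the model of [1]. Consider

$$
\dot x=Ax+Bu+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{3}
$$

where $\mathcal U$ is nonempty, compact, and convex. A disturbance is admissible if it is measurable and $\|d(t)\|\le\bar d$ almost everywhere. The safe set is $\mathcal S:=\{x:h(x)\ge0\}$. For a locally Lipschitz extended class-$\mathcal K$ function $\alpha$, the residual is

$$
r(x,u):=-\nabla h(x)(Ax+Bu)-\alpha(h(x))+\bar d\|\nabla h(x)\|.
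$$

The CBF inequality is $r(x,u)\le0$. With $g(x):=B^\top\nabla h(x)^\top$, we have $r(x,u)=r(x,0)-g(x)\cdot u$.

**Assumption 1.** The set $\mathcal S$ is nonempty and compact. The function $h$ is continuously differentiable, has zero as a regular value, and has a locally Lipschitz gradient near $\mathcal S$. The nominal law $u_{\rm des}:\mathcal S\to\mathcal U$ is Lipschitz.

**Assumption 2.** The margin $\delta_{\rm feas}:=\min_{x\in\mathcal S}\max_{u\in\mathcal U}\{-r(x,u)\}$ is positive.

Fix $R,G\ge1$ such that $\|u\|\le R$ on $\mathcal U$ and $\|g\|\le G$ on $\mathcal S$. Let $L_g$ be a Lipschitz constant of $g$ on $\mathcal S$, and let $M$ bound $\|\dot x\|$ there. Choose $a,b>0$ such that, almost everywhere along trajectories in $\mathcal S$ with constant input $u$,

$$
\tfrac{d}{dt}r(x(t),u)\le a,\qquad \tfrac{d}{dt}r(x(t),v)\le b\quad(v\in\mathcal U). \tag{4}
$$

Let $\varphi(y,v):=\frac12\|v-u_{\rm des}(y)\|^2$. For $0<\delta<\delta_{\rm feas}$, the tightened problem at a sampled state $y$ is

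$$
V^*(y):=\min\{\varphi(y,v):v\in\mathcal U,\ r(y,v)\le-\delta\}, \tag{5}
$$

with minimizer $\pi_\delta(y)$. An optimizer with tolerance $\epsilon\ge0$ may return any element of

$$
\Psi_\epsilon(y):=\{v\in\mathcal U:r(y,v)\le-\delta,\ \varphi(y,v)\le V^*(y)+\epsilon\}.
$$

One output at the initial state $x_0\in\mathcal S$ is available at time zero. Let $N(t)$ be the number of further calls initiated by time $t$. We seek the worst-case order of $N(t)$ when earlier outputs may be reused.

## III. Dual-LIF Architecture with Solution Reuse

### A. Request Timing

The trigger is that of [1]. While no request is pending,

$$
\begin{aligned}
\dot\xi_s&=-\mu_s\xi_s+k_s\,\bigl(r(x,u)+aT+\kappa\bigr)_+,\\
\dot\xi_p&=-\mu_p\xi_p+k_p\,\bigl(\|u-u_{\rm des}(x)\|-u_{\rm tol}\bigr)_+.
\end{aligned} \tag{6}
$$

Here $s_+:=\max\{s,0\}$, the parameters $T,\kappa,k_s,k_p$ are positive, and $\mu_s,\mu_p,u_{\rm tol}\ge0$. A request occurs when either state reaches its threshold, $\Delta_s>0$ or $\Delta_p>0$. The current input is held for another $T$ seconds. The selected input is then applied and both states are reset to zero. We assume that $T$ covers the search of the memory as well as any optimizer call.

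The parameters, including a reuse slack $\gamma\in(0,1]$, satisfy

$$
(a+b)T+\kappa+\gamma<\delta<\delta_{\rm feas},\qquad
\Delta_s\le k_s\int_0^{\kappa/a}e^{-\mu_ss}(\kappa-as)\,ds. \tag{7}
$$

The last expression is the charging profile $\Phi_s(\kappa)$ of [1]. Every design admitted there satisfies (7) for some $\gamma>0$.

### B. Reuse Rule

Problem (5) depends on $y$ only through

$$
\zeta(y):=(g(y),r(y,0),u_{\rm des}(y))\in\mathbb R^{2m+1}.
$$

Fix $\rho>0$, and partition $\mathcal S$ into $J$ bins whose images under $\zeta$ have diameter at most $\rho$. A cubical grid gives

$$
J\le\bigl(1+\sqrt{2m+1}\,\operatorname{diam}\zeta(\mathcal S)/\rho\bigr)^{2m+1}.
$$

The bins serve only to control performance, and their size is independent of $\gamma$.

**Algorithm 1: Dual-LIF Filter with Solution Reuse**

1. Apply the initial output, store it in the bin of $x_0$, and set $\xi_s=\xi_p=0$.
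2. Evolve (6) until a request occurs, and sample $y\gets x$.
3. If the bin of $y$ holds an input $v$ with $r(y,v)\le-\delta+\gamma$, select any such input.
4. Otherwise, call the optimizer, select its output $v\in\Psi_\epsilon(y)$, and store it in that bin.
5. Apply $v$ at time $T$ after the request, reset both LIF states, and return to step 2.

The following proposition shows that reuse retains safety and has a controlled performance cost.

**Proposition 1.** *Under Assumptions 1–2 and (7), every execution of Algorithm 1 with an admissible disturbance exists for all $t\ge0$ and satisfies $x(t)\in\mathcal S$ and $r(x(t),u(t))<0$. Requests are at least $T$ apart. An input $v$ selected at $y$ satisfies*

$$
\varphi(y,v)\le V^*(y)+\epsilon+\Bigl(4R+\frac{4R^2(1+R)}{\delta_{\rm feas}-\delta}\Bigr)\rho. \tag{8}
$$

*Proof.* See the Appendix. ∎

Each optimizer call extends the convex hull of the inputs stored in its bin in the direction $g(y)$. The next section bounds the total extension when this direction moves at bounded speed.

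## IV. Growth of Convex Sets in a Moving Direction

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. For a nonempty compact set $K$, write $s_K(\theta):=\max_{p\in K}\theta\cdot p$. The symbol $C_m$ denotes constants that depend only on $m$.

**Definition 1.** A *chain* consists of nonempty compact convex sets $K_0\subset\dots\subset K_N\subset\mathbb B$ and vectors $\theta_1,\dots,\theta_N\in\mathbb B$. Its *variation* is $\sum_{k=1}^{N-1}\|\theta_{k+1}-\theta_k\|$, and its *gains* are

$$
\beta_k:=s_{K_k}(\theta_k)-s_{K_{k-1}}(\theta_k).
$$

Let $F_m(L,\gamma)$ be the supremum of $\sum_k(\beta_k-\gamma)_+$ over all chains in $\mathbb R^m$ with variation at most $L$.

### A. A Bound Independent of the Variation

**Lemma 1.** *For nonempty compact convex sets $K_0\subset\dots\subset K_N\subset\mathbb B$, let $e_k:=\max_{p\in K_k}\operatorname{dist}(p,K_{k-1})$. Then $\sum_ke_k^{(m+1)/2}\le C_m$. Consequently, $F_m(L,\gamma)\le C_m\gamma^{-(m-1)/2}$ for $\gamma>0$.*

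*Proof.* If $e_k>0$, choose $p\in K_k$ and a unit vector $\nu$ with $\nu\cdot p=s_{K_{k-1}}(\nu)+e_k$. The cap

$$
\{u\in p+2\mathbb B:\ \nu\cdot(u-p)>2-e_k\}
$$

lies in $(K_k+2\mathbb B)\setminus(K_{k-1}+2\mathbb B)$. It has height $e_k\le2$ and base radius at least $\sqrt{2e_k}$, so its volume is at least $e_k^{(m+1)/2}/C_m$. These caps are disjoint subsets of $3\mathbb B$, which proves the first claim.

For a chain, $\beta_k\le e_k$. Hence $(\beta_k-\gamma)_+\le\gamma^{-(m-1)/2}e_k^{(m+1)/2}$, and the second claim follows. ∎

### B. Reduction of the Dimension

For $o\in\mathbb R^m$ and $w>0$, let $Z$ be the union of the hyperplanes $\{u:u_i=o_i+jw\}$, where $1\le i\le m$ and $j\in\mathbb Z$. Restricting a convex set to $Z$ changes the gradient of its support function by a uniformly small amount.

**Lemma 2.** *If $K$ is compact and convex and $o\in K$, then $s_K-s_{K\cap Z}$ is nonnegative, vanishes at the origin, and is $w\sqrt m$-Lipschitz.*

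*Proof.* The first two claims are immediate. Both support functions are Lipschitz, so it suffices to compare their gradients at a point $\theta$ where both are differentiable. These gradients are the unique maximizers $p\in K$ and $\tilde p\in K\cap Z$ of $u\mapsto\theta\cdot u$.

Let $z$ be the first point of $Z$ on the segment from $p$ to $\tilde p$. Then $z$ and $p$ lie in a common closed grid cube. By convexity, $z\in K\cap Z$. Also, $\theta\cdot z\ge\theta\cdot\tilde p$ because $\theta\cdot p\ge\theta\cdot\tilde p$. Uniqueness gives $z=\tilde p$, and therefore $\|p-\tilde p\|\le w\sqrt m$. ∎

**Proposition 2.** *For $L\ge1$ and $0<\gamma\le1$,*

$$
F_m(L,\gamma)\le C_m\Theta_m(L,\gamma).
$$

*In particular, every chain with variation at most $L$ has total gain at most $C_mL^{1-2^{1-m}}$.*

*Proof.* Suppress the arguments $(L,\gamma)$. Definition (1) is equivalent to

$$
\Theta_1=1,\qquad \Theta_m=\min\bigl\{\gamma^{-(m-1)/2},\sqrt{L\Theta_{m-1}}\bigr\}, \tag{9}
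$$

so $1\le\Theta_m\le L$. Lemma 1 handles $m=1$ and the first term of (9). We obtain the second term by induction on $m$.

Take a chain with variation at most $L$. Deleting a pair $(K_k,\theta_k)$ does not increase the variation or decrease any remaining gain. We may therefore assume that every gain exceeds $\gamma$.

Choose a grid $Z$ with $o\in K_0$ and spacing $w\le1$, and set

$$
E_k:=s_{K_k}-s_{K_k\cap Z},\qquad
\tilde\beta_k:=s_{K_k\cap Z}(\theta_k)-s_{K_{k-1}\cap Z}(\theta_k).
$$

Summation by parts and Lemma 2 give

$$
\begin{aligned}
\sum_{k=1}^N(\beta_k-\tilde\beta_k)
&=E_N(\theta_N)-E_0(\theta_1)+\sum_{k=1}^{N-1}\bigl[E_k(\theta_k)-E_k(\theta_{k+1})\bigr]\\
&\le w\sqrt m\,(1+L).
\end{aligned} \tag{10}
$$

Assign each $k$ to a grid hyperplane $H$ that contains a maximizer of $\theta_k$ on $K_k\cap Z$. For a given $H$, at most one assigned index has $K_{k-1}\cap H=\emptyset$, and for that index $\tilde\beta_k\le2$. Every other assigned index satisfies

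$$
\tilde\beta_k\le s_{K_k\cap H}(\theta_k)-s_{K_{k-1}\cap H}(\theta_k). \tag{11}
$$

Delete the coordinate that is constant on $H$, both from the nonempty sets $K_k\cap H$ and from the vectors $\theta_k$. The result is a chain in $\mathbb R^{m-1}$ with variation at most $L$, whose gains are the right-hand sides of (11). Thus, the indices assigned to $H$ contribute at most $2+F_{m-1}$ to $\sum_k(\tilde\beta_k-\gamma)_+$.

At most $3m/w$ grid hyperplanes meet $\mathbb B$. Together with (10), this yields

$$
F_m\le2\sqrt m\,wL+\frac{3m}{w}\,(2+F_{m-1}).
$$

The induction hypothesis and the choice $w=\sqrt{\Theta_{m-1}/L}\le1$ give $F_m\le C_m\sqrt{L\Theta_{m-1}}$. For the last assertion, use the term $j=m-1$ in (1) and let $\gamma\downarrow0$. ∎

### C. Slowly Moving Solutions

A different estimate applies when the points that generate the sets also move slowly.

**Proposition 3.** *Let $\gamma>0$, and let $p_0,\dots,p_N,\theta_1,\dots,\theta_N\in\mathbb B$ satisfy*

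$$
\theta_k\cdot(p_k-p_j)\ge\gamma\qquad(0\le j<k\le N). \tag{12}
$$

*If both sequences have variation at most $L\ge1$, then $N\gamma\le C_mL^{1-1/m}$.*

*Proof.* Set $K_k:=\operatorname{conv}\{p_0,\dots,p_k\}$ and $\tau:=L^{-1/m}$. Split $\{1,\dots,N\}$ greedily into consecutive blocks within which the two variations sum to at most $\tau$. The number of blocks is $n_b\le1+2L/\tau\le3L^{1+1/m}$.

For a block $\{i,\dots,j\}$, (12) gives

$$
\begin{aligned}
(j-i+1)\gamma
&\le\theta_i\cdot p_i-s_{K_{i-1}}(\theta_i)+\sum_{k=i+1}^j\theta_k\cdot(p_k-p_{k-1})\\
&\le\theta_i\cdot p_j-s_{K_{i-1}}(\theta_i)+\tau^2\\
&\le\operatorname{dist}(p_j,K_{i-1})+\tau^2.
\end{aligned}
$$

Apply Lemma 1 to $K_0$ and the hulls at the ends of the blocks. Hölder's inequality then yields

$$
N\gamma\le C_mn_b^{(m-1)/(m+1)}+n_b\tau^2\le C_mL^{1-1/m}.\qquad∎
$$

## V. Computation Guarantees

The preceding estimates give the following bounds for the closed loop.

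**Theorem 1.** *Suppose Assumptions 1–2 and (7) hold. For every $x_0\in\mathcal S$, every admissible disturbance, and every choice of outputs from $\Psi_\epsilon$, Algorithm 1 has the guarantees of Proposition 1 and satisfies*

$$
N(t)\le CJ\,\gamma^{-1}\Theta_m(t,\gamma),\qquad t\ge1, \tag{13}
$$

*where $C$ depends only on $m$, $R$, $G$, and $L_gM$. In particular, at most $CJ\gamma^{-(m+1)/2}$ calls occur on $[0,\infty)$.*

*If the optimizer output is an $L_\pi$-Lipschitz function of the sampled state, then*

$$
N(t)\le C'J\,\gamma^{-1}\Theta_m^{\rm Lip}(t,\gamma),\qquad t\ge1, \tag{14}
$$

*where $C'$ depends also on $L_\pi M$. This includes the case where $\epsilon=0$ and $\pi_\delta$ is Lipschitz.*

*Proof.* Fix a bin. List its calls up to time $t$ in chronological order, including the initial call if it belongs to this bin. Denote the sampled states by $y_0,\dots,y_{N'}$ and the outputs by $v_0,\dots,v_{N'}$.

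Only one request is pending at a time, so all earlier outputs are stored when $y_k$ is sampled. Since step 3 failed, $r(y_k,v_j)>-\delta+\gamma$ for every $j<k$. On the other hand, $r(y_k,v_k)\le-\delta$. Subtraction gives

$$
g(y_k)\cdot(v_k-v_j)>\gamma\qquad(j<k).
$$

Hence $p_k:=v_k/R$ and $\theta_k:=g(y_k)/G$ satisfy (12) with $\gamma':=\gamma/(RG)$.

The trajectory stays in $\mathcal S$, so the variation of $(\theta_k)$ is at most $L:=(1+L_gM)t$. The successive hulls of the $p_k$ form a chain with all gains at least $\gamma'$. Proposition 2 gives

$$
N'\gamma'/2\le F_m(L,\gamma'/2)\le C_m\Theta_m(L,\gamma'/2).
$$

Rescaling its arguments by constants changes $\Theta_m$ by at most a constant factor. Summing $N'+1$ over the bins proves (13).

Under the Lipschitz hypothesis, $(p_k)$ has variation at most $L_\pi Mt$. Proposition 3 gives the first term of (2), and (13) gives the second. ∎

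**Remark 1.** The nearest-neighbor coreset construction [15] reduces the memory to $O(\gamma^{-(m-1)/2})$ entries per bin. For each point $z$ of a $\sqrt{\gamma'}$-net of the sphere of radius $3$, retain only the normalized output nearest to $z$.

To verify this, let $p$ be any past normalized output and $\nu$ a unit vector. Choose $z$ within $\sqrt{\gamma'}$ of the point where the ray from $p$ in direction $\nu$ meets the sphere. Then $\nu\cdot(z-p)\ge1$, and the retained point $p'$ satisfies

$$
\nu\cdot(z-p')\le\|z-p\|\le\nu\cdot(z-p)+\gamma'/2.
$$

Thus (12) holds with $\gamma'/2$, and Theorem 1 remains valid with larger constants.

## VI. Worst-Case Example

The lower bounds apply to the following class, which contains Algorithm 1 with any deterministic choice in step 3.

**Definition 2.** A deterministic causal controller is *solution-based* if it calls the optimizer at the current state at times of its choosing, and its input is a measurable signal that always lies in the convex hull of the outputs obtained so far. Zero delay and unlimited memory are allowed.

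### A. The Plant

Let $x=(x_1,x_2,x_3)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, and take

$$
\begin{gathered}
\dot x=-10.05\,x+(u,0,0)+d,\qquad\mathcal U=\mathbb B,\qquad\bar d=8,\\
h(x)=1-\|x\|^2,\qquad\alpha(s)=4.1s,\qquad u_{\rm des}(x)=x_2.
\end{gathered} \tag{15}
$$

Direct calculation gives

$$
r(x,u)=-\tfrac1{10}-16\bigl(\|x\|-\tfrac12\bigr)^2+2x_1\cdot u.
$$

Assumptions 1–2 hold with $\delta_{\rm feas}=1/10$.

Let $\delta\le1/20$. The half-space $\{u:r(x,u)\le-\delta\}$ contains the origin, so the projection of $x_2$ onto it lies in $\mathcal U$. Therefore

$$
\pi_\delta(x)=x_2-\frac{(r(x,x_2)+\delta)_+}{2\|x_1\|^2}\,x_1,
$$

where the correction is zero for $\|x_1\|\le1/40$. In particular, $\pi_\delta$ is Lipschitz on $\mathcal S$, uniformly in $\delta$.

The disturbance can impose any path on the sphere $\|x\|=1/2$ with speed at most one. Indeed, let $u(\cdot)$ be the controller's response to that path. Then $d:=\dot x+10.05x-(u,0,0)$ produces the path and has norm less than $8$.

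Such a path can prescribe both the constraint and the nominal input. For $\theta=(\theta',1)\in\mathbb R^m$ with $\|\theta'\|\le0.1$, a scalar $c\in[-0.3,-0.2]$, and $w\in\mathbb R^m$ with $\|w\|\le0.36$, define the state $X(\theta,c,w)$ by

$$
x_1=\frac{0.1-\delta}{2c}\,\theta,\qquad x_2=w,\qquad
x_3=\sqrt{\tfrac14-\|x_1\|^2-\|x_2\|^2}.
$$

Since $\|x_1\|^2+\|x_2\|^2<1/5$, the map $X$ is Lipschitz with an absolute constant. Moreover,

$$
r(X,u)+\delta=\frac{0.1-\delta}{|c|}\,(c-\theta\cdot u).
$$

The tightened constraint at $X$ is therefore $\theta\cdot u\ge c$, and

$$
c-\theta\cdot u\ge7\delta\quad\Longrightarrow\quad r(X,u)>0. \tag{16}
$$

### B. Matching Lower Bounds

**Theorem 2.** *Fix $m\ge1$ and $\epsilon\ge0$, and consider (15). There are $c_0,\delta_0,t_0>0$, depending only on $m$ and $\epsilon$, with the following property. For each $\delta\in(0,\delta_0]$ and $t\ge t_0$, there are an initial state in $\mathcal S$ and an optimizer $y\mapsto v(y)\in\Psi_\epsilon(y)$ such that every solution-based controller that maintains $r(x,u)\le0$ at all times, for all admissible disturbances, satisfies*

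$$
N(t)\ge
\begin{cases}
c_0\,\delta^{-1}\Theta_m(t,\delta),&\epsilon>0,\\[2pt]
c_0\,\delta^{-1}\Theta_m^{\rm Lip}(t,\delta),&\epsilon=0,
\end{cases} \tag{17}
$$

*for some admissible disturbance.*

*Proof.* Set $\sigma:=1/(20m)$ if $\epsilon=0$, and $\sigma:=\min\{1/(20m),\sqrt\epsilon/(3m)\}$ otherwise. Let $\delta_0:=\sigma^2/14$ and $Q:=\sigma/\sqrt{14\delta}\ge1$.

Take integers $q_1,\dots,q_{m-1}\in[1,Q]$, to be chosen below, and write

$$
q:=\max\{1,q_1,\dots,q_{m-1}\},\quad D:=\sigma^2/q^2\ge14\delta,\quad
P_i:=q_1\cdots q_i,\quad P:=P_{m-1}.
$$

Empty products equal one.

*Step 1: Constraints and outputs.* Let $o:=(0,\dots,0,-1/4)$. For $z\in\prod_i[0,q_i-1]$ and $\ell\in[0,q^2]$, define

$$
\begin{aligned}
p(z,\ell)&:=o+\Bigl(\frac{\sigma z_1}{q_1},\dots,\frac{\sigma z_{m-1}}{q_{m-1}},\ D(\ell-\|z\|^2)\Bigr),\\
\theta(z)&:=\Bigl(\frac{2Dq_1z_1}{\sigma},\dots,\frac{2Dq_{m-1}z_{m-1}}{\sigma},\ 1\Bigr),\\
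c(z,\ell)&:=\theta(z)\cdot p(z,\ell)=-\tfrac14+D(\ell+\|z\|^2).
\end{aligned}
$$

These are the points and tangent hyperplanes of a stack of paraboloids. They satisfy

$$
c(z,\ell)-\theta(z)\cdot p(z',\ell')=D\bigl(\ell-\ell'+\|z-z'\|^2\bigr). \tag{18}
$$

Associate with $(z,\ell)$ the state $X(\theta,c,w)$, where $w=p-\sigma\theta$ if $\epsilon=0$ and $w=o-\sigma\theta$ if $\epsilon>0$. The bounds

$$
\|p-o\|\le\sigma\sqrt m,\qquad\|\theta'\|\le2\sigma\sqrt m,\qquad|c+\tfrac14|\le m\sigma^2
$$

show that these arguments lie in the domain of $X$.

If $\epsilon=0$, then $p$ is the projection of $w$ onto the tightened constraint set, so it is the optimizer output. If $\epsilon>0$, then $p$ is feasible and $\frac12\|p-w\|^2\le\frac92m\sigma^2\le\epsilon$, so $p\in\Psi_\epsilon(X)$. The state determines $(\theta,c)$ and hence $(z,\ell)$. We can therefore let the optimizer return $p(z,\ell)$ at these states and $\pi_\delta$ elsewhere.

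*Step 2: The path.* Traverse the $P$ integer points of $\prod_i[0,q_i-1]$ along grid edges in back-and-forth order, with the first coordinate changing least often. This traversal uses at most $P_i$ edges in direction $i$.

Perform it at each height $\ell=0,1,\dots,q^2-1$. Between heights, rise by one and reverse the direction of traversal. At every vertex of every traversal, insert an excursion from height $\ell$ to $\ell+1/2$ and back.

*Step 3: Forced calls.* Consider the ascending part of an excursion at a vertex $z$ and integer height $\ell$. Put $\ell_k:=\ell+7\delta k/D$ for $0\le k\le\lfloor D/(14\delta)\rfloor$. Fix $k\ge1$, and let $(z',\ell')$ be any point visited no later than the moment this ascent reaches $\ell_{k-1}$.

If $\ell'\le\ell_{k-1}$, then (18), evaluated at $(z,\ell_k)$, is at least $7\delta$. Otherwise, the point belongs to an earlier excursion of the same traversal. Then $\|z-z'\|\ge1$ and $\ell'\le\ell+1/2$, so (18) is at least $D/2\ge7\delta$.

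By (16), every convex combination of outputs from such points violates the CBF inequality at $(z,\ell_k)$. The controller must therefore make a call while the height lies in $(\ell_{k-1},\ell_k]$. These time intervals are disjoint, so the number of calls is at least

$$
q^2P\Bigl\lfloor\frac D{14\delta}\Bigr\rfloor\ge\frac{\sigma^2P}{28\delta}. \tag{19}
$$

*Step 4: Duration.* Along an edge in direction $i$, the path of $(\theta,c)$ has length at most $4Dq_i/\sigma$. The path of $p$ has length at most $\sigma/q_i+2Dq_i$. The total variation of $\ell$ per traversal is at most $P+1$, and both $c$ and $p$ move by $D$ per unit of $\ell$.

Since $q^2D=\sigma^2$, the state path has length at most

$$
C_m\Bigl(P+\sum_iP_iq_i\Bigr)\quad\text{if }\epsilon>0. \tag{20}
$$

If $\epsilon=0$, the state also carries $p$, which adds at most $C_mq^2\sum_iP_i/q_i$. When all $q_i$ are equal, the total is then at most $C_mq^m$.

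Let $L:=t/t_0\ge1$. Both choices below give length at most $C_mL$. Taking $t_0$ at least this constant allows the disturbance to complete the path by time $t$ and hold the state fixed afterward.

*Step 5: Grid sizes.* If $\epsilon=0$, take $q_i=\lfloor\min\{Q,L^{1/m}\}\rfloor$ for every $i$. Then $q^m\le L$, and (19) gives (17).

If $\epsilon>0$, set $W_1:=1$ and define successively

$$
\lambda_i:=\min\{Q,\sqrt{L/W_i}\},\qquad W_{i+1}:=\lambda_iW_i,\qquad q_i:=\lfloor\lambda_i\rfloor.
$$

Induction gives $1\le W_i\le L$ and $\lambda_i\ge1$. Hence $P\le L$ and $P_iq_i\le W_i\lambda_i^2\le L$, so (20) is at most $C_mL$.

The sequence $(W_i)$ is nondecreasing. Thus, for some $j\in\{0,\dots,m-1\}$, the first $m-1-j$ factors $\lambda_i$ equal $Q$ and the remaining $j$ equal $\sqrt{L/W_i}$. Consequently,

$$
P\ge2^{1-m}W_m=2^{1-m}L^{1-2^{-j}}Q^{(m-1-j)/2^j}.
$$

Up to a constant, this is one of the terms defining $\Theta_m(t,\delta)$. Substitution in (19) proves (17). ∎

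**Remark 2.** Without storage, linear growth does occur on (15) for $m\ge2$ and $\epsilon=0$. With $o$ and $\sigma$ as above, take

$$
p(\vartheta)=o+(\sigma\cos\vartheta,0,\dots,0,\tfrac14\sigma^2\sin2\vartheta),\qquad
\theta(\vartheta)=(-\sigma\sin\vartheta,0,\dots,0,1).
$$

Drive the state around $X(\theta,\theta\cdot p,p-\sigma\theta)$ at a small fixed angular speed. Differentiation gives $\theta(\vartheta)\cdot\frac{dp}{d\vartheta}(\vartheta-s)\ge\sigma^2(\frac12-s)$. Hence

$$
\theta(\vartheta)\cdot\bigl(p(\vartheta)-p(\vartheta-s)\bigr)\ge\sigma^2s/4\qquad(0\le s\le\tfrac12).
$$

By (16), an output violates the CBF inequality at every phase lag in $[28\delta/\sigma^2,1/2]$. The filter of [1] holds each output from age $T<\delta/(a+b)$ until it is replaced. For small $\delta$, it must replace each output by age $O(\delta)$, so it makes at least a constant multiple of $t/\delta$ calls for $t\ge1$.

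## VII. Discussion

On the plant (15), fix $\rho$, take $\gamma=\delta/2$, and choose $(a+b)T+\kappa<\delta/2$. Theorems 1 and 2 then agree up to factors independent of $t$ and $\delta$. Table I shows the resulting orders for three inputs.

**Table I.** Worst-case order of $N(t)$ for $m=3$ and small $\gamma$ comparable to $\delta$.

| Horizon | No storage (at least) | Reuse, fixed $\epsilon>0$ | Reuse, exact Lipschitz optimizer |
|---|---|---|---|
| $t_0\le t\le\gamma^{-1}$ | $t\gamma^{-1}$ | $t^{3/4}\gamma^{-1}$ | $t^{2/3}\gamma^{-1}$ |
| $\gamma^{-1}\le t\le\gamma^{-3/2}$ | $t\gamma^{-1}$ | $t^{1/2}\gamma^{-5/4}$ | $t^{2/3}\gamma^{-1}$ |
| $t\ge\gamma^{-3/2}$ | $t\gamma^{-1}$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

The two reuse laws coincide for $m\le2$. For $m\ge3$, an inexact optimizer can place its outputs far apart along a constraint that has barely moved. This freedom permits the unequal grid sizes in Step 5 and raises the initial exponent from $1-1/m$ to $1-2^{1-m}$. It does not change the order of the lifetime count.

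The results count optimizer calls rather than arithmetic operations. Searching the memory has a cost, and for simple input sets a direct method such as [6] may be cheaper. The dependence of the constants on $m$, $\epsilon$, and $\rho$ is not claimed to be sharp.

The lower bounds concern the CBF inequality guaranteed in [1], which is stronger than invariance of $\mathcal S$. Indeed, the safe set of (15) is invariant under every admissible input. They do not cover precomputed inputs or a different optimization objective. The worst-case path and the inexact optimizer depend on $t$ and $\delta$.

## VIII. Conclusion

For a single barrier and a fixed performance tolerance, storing solutions lets the dual-LIF filter remain safe for all time with finitely many optimizer calls. The worst-case growth of the count follows (1) for an inexact optimizer and (2) for an exact Lipschitz optimizer, with exponents independent of the state dimension. Both laws are optimal among solution-based controllers when the reuse slack is small and comparable to the tightening. Several simultaneous barriers, exact optimizers with non-Lipschitz solution maps, and slack much smaller than the tightening remain to be treated sharply.

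## Appendix: Proof of Proposition 1

The safety argument is that of [1], with $\delta-\gamma$ in place of $\delta$. Requests are at least $T$ apart by construction, so the input is piecewise constant. We take it to be right-continuous.

Consider an execution while it remains in $\mathcal S$. By (4) and (7), at time zero and after each application,

$$
r(x,u)\le-\delta+\gamma+bT<-aT-\kappa.
$$

Suppose the residual reaches $-aT$ at a time $t'$ in the following idle period. At least $\kappa/a$ seconds have elapsed, and (4) gives $r(x(t'-s),u)\ge-aT-as$ for $0\le s\le\kappa/a$. Variation of constants in (6) yields

$$
\xi_s(t')\ge k_s\int_0^{\kappa/a}e^{-\mu_ss}(\kappa-as)\,ds\ge\Delta_s.
$$

A request therefore occurs no later than $t'$. Thus $r\le-aT$ throughout the idle period, including the request time $t_k$. On $[t_k,t_k+T)$, (4) gives $r\le-aT+a(t-t_k)<0$.

If $t^*:=\sup\{t:x([0,t])\subset\mathcal S\}$ were finite, then $h(x(t^*))=0$ and $r(x(t^*),u(t^*))<0$. By continuity, $\frac d{dt}h(x(t))>0$ almost everywhere on a short interval after $t^*$, for every admissible disturbance. This contradicts the definition of $t^*$.

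It remains to prove (8). Let $v$ have been computed at a state $y'$ in the bin of $y$, and set $\eta:=\delta_{\rm feas}-\delta$. For every $u\in\mathcal U$,

$$
|r(y,u)-r(y',u)|\le(1+R)\rho,\qquad|\varphi(y,u)-\varphi(y',u)|\le2R\rho.
$$

Choose $\bar v\in\mathcal U$ with $r(y',\bar v)\le-\delta-\eta$, and let $\lambda:=\min\{1,(1+R)\rho/\eta\}$. Since $r$ is affine in the input, $(1-\lambda)\pi_\delta(y)+\lambda\bar v$ is feasible for (5) at $y'$. It lies within $2R\lambda$ of $\pi_\delta(y)$, and $\varphi(y,\cdot)$ is $2R$-Lipschitz on $\mathcal U$. Hence

$$
V^*(y')\le V^*(y)+2R\rho+4R^2\lambda.
$$

Combining this with $\varphi(y,v)\le V^*(y')+\epsilon+2R\rho$ proves (8). ∎
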